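# Multiplayer Cost Games without Simple Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents enforce an equilibrium through threats, and threats have to be stored. Brihaye, De Pril and Schewe showed that, in a large class of turn-based games with $k$ agents, $k$ memoryless strategies per agent suffice for a pure Nash equilibrium. We show that no constant number suffices, even for classical objectives. We construct games that mix discounted-price and price-per-reward objectives and in which *every* pure Nash equilibrium requires some agent to combine $\Omega(\log k/\log\log k)$ memoryless strategies, however he switches between them. We also show that their general memory bounds are optimal up to a factor of $2+o(1)$, using discounted prices with an $\omega$-regular side condition. In particular, two memory states can suffice for optimal play in all the underlying zero-sum games while every pure equilibrium needs exponentially many.

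## 1 Introduction

A system whose components pursue their own quantitative goals can be modelled as a multiplayer game on a graph. A Nash equilibrium is then a design that no component wants to abandon. Each component must implement its part of the design, including its reactions to deviations, so it matters how complicated a single part has to be.

Brihaye, De Pril and Schewe [4] gave general upper bounds. In their equilibria, each of the $k$ players has one main strategy and one punishing strategy per opponent. For the classical quantitative objectives these $k$ strategies are positional, and $|V|+k$ memory states suffice on a graph with vertex set $V$. If the main strategies need $m_1,\dots,m_k$ states, the term $|V|$ is multiplied by $m_1\cdots m_k$.

These bounds describe one particular equilibrium. A game usually has many others, in which a single threat may deter many players or the players may share the monitoring. A lower bound has to exclude all of them.

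*Our contribution.* We prove two such lower bounds, both for pure strategies.

The first concerns classical objectives (Theorem 5). For every $m$ we build a game in which every Nash equilibrium contains a strategy that uses more than $m$ different moves at one vertex. The game has $k=m^{O(m)}$ players, some with discounted-price objectives and the others with price-per-reward objectives. Thus the $k$ positional strategies of [4] cannot be reduced to $o(\log k/\log\log k)$, and no constant amount of memory suffices. The bound applies to an individual player. It does not just count the joint states of the profile.

The second concerns the whole class of games in [4] (Theorem 7). We show that the expression $|V|\cdot m_1\cdots m_k$ is the right one for their strategy automata, up to a factor of $2+o(1)$. The objectives here combine a discounted price with an $\omega$-regular condition.

*Related work.* Positional equilibria need not exist in two-player mean-payoff games [9] or in three-player games with terminal payoffs [2]. See [1] for recent results on qualitative objectives. Such examples show that two memory states can be necessary. We know of no larger published bound on individual memory that holds for all equilibria of a game with classical, positionally determined objectives.

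More is known when the equilibrium has to meet an additional requirement. Optimal equilibria of discounted games can need infinite memory [8]. Büchi games can need memory linear in the graph if a given player is to win [11]. Memory in rational synthesis is studied in [6]. We impose no requirement of this kind. Further upper bounds are given by Main [11], whose bounds for reachability and shortest-path games depend only on the number of players, and by Le Roux and Pauly [10] for general preferences.

We borrow three familiar ingredients: the interplay of impatient and patient players [7], the quadratic scoring rule [3], and a counter built from alternating switches, as in [5].

*Organization of the paper.* Section 2 recalls the model and the known bounds. Section 3 states our results, and Section 4 contains the two constructions with their proofs.

## 2 General Background

**Definition 1.** A *multiplayer cost game* consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in\Pi}$ of $V$, and a function $\mathsf{Cost}_i$ from plays (infinite paths) to $\mathbb R\cup\{\pm\infty\}$ for each player $i$.

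A *strategy* of player $i$ maps each history (finite path) ending in $V_i$ to a successor of its last vertex. Given an initial vertex, a strategy profile determines one play, its *outcome*. The profile is a *Nash equilibrium* if no player can lower his cost by changing only his own strategy.

As in [4], a *strategy automaton* $(M,x_0,\delta,\nu)$ has a finite set $M$ of states, an initial state $x_0$, an update function $\delta:M\times V\to M$ and a choice function $\nu:M\times V_i\to V$. After the history $hv$ it moves to $\nu(x,v)$, where $x$ is the state reached by reading $h$. Its *memory* is $|M|$. A strategy with memory $1$ is *positional*.

**Definition 2.** The *breadth* of a strategy $\sigma$ of player $i$ is
$$\max_{v\in V_i}\ \big|\{\sigma(h): h\text{ is a history ending in }v\}\big| .$$

A strategy has breadth at most $m$ exactly when it can be obtained by switching between $m$ positional strategies according to some rule. A strategy with memory $m$ has breadth at most $m$.

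**Definition 3 ([4]).** A game is *cost-prefix-linear* if, for each player $i$ and history $hv$, there are $a\in\mathbb R$ and $b\ge0$ with $\mathsf{Cost}_i(h\rho)=a+b\cdot\mathsf{Cost}_i(\rho)$ for all plays $\rho$ from $v$.

It is *coalition-determined* if, for each player $i$, there are a function $\mathsf{Gain}_i\le\mathsf{Cost}_i$, values $\mathsf{Val}_i(v)$, and *optimal* strategies for $i$ and for the coalition $\Pi\setminus\{i\}$. From every vertex $v$, the first must ensure $\mathsf{Cost}_i\le\mathsf{Val}_i(v)$ and the second must ensure $\mathsf{Gain}_i\ge\mathsf{Val}_i(v)$.

Let $\pi,\vartheta:E\to\mathbb R$ be a price function and a reward function such that every cycle has positive total reward. For a play with edges $e_0,e_1,\dots$, the *discounted price* with factor $\lambda\in(0,1)$ and the *price-per-reward* are
$$(1-\lambda)\sum_{i\ge0}\lambda^i\pi(e_i)\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{\sum_{i<N}\pi(e_i)}{\sum_{i<N}\vartheta(e_i)} .$$
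*Mean-payoff* is the case $\vartheta\equiv1$. Each player may have his own prices and rewards.

**Theorem 4 ([4], Theorems 13, 14 and 17 and their proofs).** *Consider a cost-prefix-linear, coalition-determined game in which each player $i$ has an optimal strategy with memory $m_i$ and each coalition has a positional one.*

1. *There is a Nash equilibrium whose strategies have memory at most $|V|\prod_i m_i+|\Pi|$.*
2. *If all $m_i$ equal $1$, these strategies have breadth at most $|\Pi|$.*

*Games with any mixture of discounted-price, mean-payoff and price-per-reward objectives satisfy the hypotheses with all $m_i=1$.*

This raises two questions.

**Problem 1.** For these classical objectives, is there always a Nash equilibrium of bounded breadth?

**Problem 2.** Can the memory bound of Theorem 4 be lowered, for instance by replacing the product with a sum?

## 3 Results

The answer to Problem 1 is negative.

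**Theorem 5.** *For every $m\ge1$ there is an initialised cost game with*
$$k=m+1+\big(4(m+1)^3\big)^m$$
*players in which every Nash equilibrium contains a strategy of breadth, and hence memory, greater than $m$. In this game, $m+1$ players have discounted-price objectives with factor $1/2$, and the others have price-per-reward objectives. Its size is polynomial in $k$.*

Here $m=(\frac13-o(1))\log k/\log\log k$.

One might try to prove Theorem 5 by making one designated player responsible for punishing all the others. The following variation on the argument of [4] shows that this cannot work.

**Proposition 6.** *Consider an initialised game with discounted-price, mean-payoff or price-per-reward objectives. For any numbering $1,\dots,k$ of the players, there is a Nash equilibrium in which each player $i$ has a strategy of breadth at most $i$.*

*Proof.* Let $G_1$ be the game graph. Given $G_i$, let $\sigma_i$ and $\tau_{-i}$ be positional optimal strategies in $G_i$ for player $i$ and for the coalition against him. Obtain $G_{i+1}$ by deleting the edges of player $i$ that $\sigma_i$ does not use.

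Let every player $j$ follow $\sigma_j$. If $i$ is the first to deviate, the players $j>i$ switch to $\tau_{-i}$, and the players $j<i$ keep $\sigma_j$. Then player $j$ uses at most $j$ positional strategies.

Suppose that $i$ first deviates at the vertex $v$. From $v$ on, both the outcome and the deviating play stay in $G_i$. The first is consistent with $\sigma_i$, so it costs him at most the value of $v$ in $G_i$. The second is consistent with $\tau_{-i}$, so it costs him at least this value. By cost-prefix-linearity, the deviation is not profitable. ∎

The answer to Problem 2 is also negative, apart from a constant factor.

**Theorem 7.** *Let $n\ge1$, $d\ge0$ and $m_1,\dots,m_d\ge1$. There is an initialised, cost-prefix-linear, coalition-determined game with $d+2$ players and $2n+3d+1$ vertices such that:*

1. *player $i\in\{1,\dots,d\}$ has an optimal strategy with memory $m_i$, while the other two players and all the coalitions have positional ones;*
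2. *in every Nash equilibrium, one fixed player needs memory at least $n\cdot m_1\cdots m_d$.*

As $n$ grows, the upper bound of Theorem 4 is $2+o(1)$ times this lower bound. For $d=0$ we obtain a two-player game with positional optimal strategies that needs memory $(|V|-1)/2$. For $n=1$ and all $m_i=2$, we obtain a game with $3d+3$ vertices and two-state optimal strategies that needs memory $2^d$.

## 4 Constructions

### 4.1 Classical Quantitative Objectives

We prove Theorem 5. Set
$$r=m+1,\qquad \varepsilon=\frac1{4r},\qquad B=4r^3,\qquad n=B^{r-1}.$$
The players are $r$ *callers* and $n$ *responders*.

For $1\le s\le r$, divide the responders $1,\dots,n$ into consecutive intervals of length $g_s=B^{s-1}$, called *$s$-blocks*. The $1$-blocks are singletons, each $(s+1)$-block is a union of $s$-blocks, and the only $r$-block contains everybody.

The idea is as follows. Caller $s$ gains by calling an $s$-block, unless nearly all its members give the answer $s$. However, $s$ is their best answer to such calls. To make them answer otherwise, one must threaten them with more expensive calls, and those affect much smaller blocks. Callers of small breadth therefore cannot keep calling. When they all abstain, most responders must have each of the $r$ answers ready as a threat.

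**The graph.** Caller $s$ owns a vertex $y_s$, and responder $j$ owns a vertex $z_j$. The initial vertex is $y_1$. Writing $y_{r+1}=z_{n+1}=y_1$, we connect these vertices by the following *links*:

- a *pass* from $y_s$ to $y_{s+1}$;
- a *call* $(s,p)$ from $y_s$ to $z_p$, whenever $p$ is the first element of an $s$-block (we say that $s$ calls this block);
- $r$ parallel *answers* from $z_j$ to $z_{j+1}$, numbered $1,\dots,r$.

A *round* is a path from $y_1$ to the next visit of $y_1$. Either all callers pass, and we call the round *silent*, or it contains exactly one call $(s,p)$, followed by one answer from each of the responders $p,\dots,n$. There are finitely many possible rounds, and every play from $y_1$ is an infinite sequence of rounds.

Let $K=8rn$, and let $L\ge2(r+n)$ be the least integer such that $\gamma=2^{-L}$ satisfies
$$4\gamma\le\tfrac{\varepsilon}{2}K^{-n}.\tag{1}$$
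Put $\tau(y_s)=2(s-1)$ and $\tau(z_j)=2(r+j-1)$. A link from $u$ to $v$ is realised as a fresh path with $\tau(v)-\tau(u)$ edges, or with $L-\tau(u)$ edges if $v=y_1$. Its inner vertices offer no choice and belong to caller $1$. Every round now has exactly $L$ edges.

The prices and rewards of a link are placed on its first edge. All quantities that are not specified below are $0$.

**The callers' costs.** Let $\beta_s(j)=K^{-\lceil j/g_s\rceil}$. This number is constant on each $s$-block and drops by a factor of $K$ from one $s$-block to the next. Caller $s$ gives the links the following *weights*:

| link | weight for caller $s$ |
|---|---|
| his own call $(s,p)$ | $-(1-2\varepsilon)\,g_s\,\beta_s(p)$ |
| a call of another caller | $-1$ |
| the answer $s$ of responder $j$ | $\beta_s(j)$ |

His price for a link leaving $u$ is $2^{\tau(u)}$ times its weight, and his discount factor is $1/2$. Let $W_s(R)$ be the total weight of a round $R$. Then the play $R_0R_1\cdots$ costs him
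$$\tfrac12\sum_{N\ge0}\gamma^N\,W_s(R_N).$$
Since $\sum_j\beta_s(j)\le n/K\le1$, we always have $|W_s(R)|\le1$. Moreover, $W_s(R)\le0$ if $s$ does not call in $R$.

**The responders' costs.** Write $\bar x=r+1-x$. For $p\le j$, the *level* of the call $(s,p)$ for $j$ is the least $\ell\ge s$ such that $p$ and $j$ lie in the same $\ell$-block. Responder $j$ has the price-per-reward objective given by:

- price $\bar\ell^{\,2}$ on each call $(s,p)$ with $p\le j$, where $\ell$ is its level for $j$;
- price $\bar a^2$ and reward $\bar a$ on his own answer $a$;
- reward $\kappa$ on each link leaving $y_1$.

Here $\kappa=Q^{-D-1}$, where $Q=8nr^2$ and $D$ is the number of calls in the graph. Every cycle visits $y_1$, so it has positive reward. The number of vertices and the bit lengths of all numbers are polynomial in $n$.

For a round $R$ and $1\le t\le r$, define $X_{j,t}(R)=0$ if $R$ does not visit $z_j$. Otherwise, let $\ell$ be the level for $j$ of the call in $R$, let $a$ be the answer of $j$, and define
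$$X_{j,t}(R)=\bar\ell^{\,2}-\bar t^{\,2}+(a-t)^2 .$$
In both cases, the total price $\pi_j(R)$ and the total reward $\vartheta_j(R)$ of responder $j$ satisfy
$$\pi_j(R)-2\bar t\,\vartheta_j(R)=X_{j,t}(R)-2\bar t\kappa.\tag{2}$$

**The equilibria.** Fix a Nash equilibrium, with no restriction on its memory, and let $\rho=R_0R_1\cdots$ be its outcome. A link is *used* if the strategy of its owner selects it after some history. Let $H_s$ be the set of responders who use the answer $s$.

**Lemma 8.**

1. *If caller $s$ calls the block $T$ in a round of $\rho$, then at least $\varepsilon g_s$ members of $T$ give an answer other than $s$ in that round.*
2. *If $\rho$ has a silent round, then $|H_s|\ge(1-3\varepsilon)n$ for every $s$.*

*Proof.* Let caller $s$ deviate for the first time in the round $R_N$, turning it into $R'$. The deviation is not profitable, and $|W_s|\le1$ in all later rounds. Hence, by (1),
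$$W_s(R_N)\le W_s(R')+\frac{2\gamma}{1-\gamma}\le W_s(R')+\frac\varepsilon2K^{-n}.\tag{3}$$
For an $s$-block $T$, write $\beta\ge K^{-n}$ for the value of $\beta_s$ on $T$.

For the first claim, suppose that $x$ members of $T$ answer $s$ in $R_N$. Then $W_s(R_N)\ge\beta\,(x-(1-2\varepsilon)g_s)$. If caller $s$ passes instead, then $W_s(R')\le0$. So (3) gives
$$x\le(1-2\varepsilon)g_s+\varepsilon/2\le(1-\varepsilon)g_s.$$

For the second claim, let $R_N$ be silent, so that $W_s(R_N)=0$. Let caller $s$ deviate by calling an $s$-block $T$. The responders after $T$ contribute weight at most $n\beta/K=\varepsilon\beta/2$. Therefore
$$W_s(R')\le\beta\,\big(|T\cap H_s|-(1-2\varepsilon)g_s+\varepsilon/2\big).$$
Now (3) gives $|T\cap H_s|\ge(1-2\varepsilon)g_s-\varepsilon\ge(1-3\varepsilon)g_s$. Summing over the $s$-blocks proves the claim. ∎

The empirical distributions of $R_0,\dots,R_{N-1}$ live on a finite set, so they have a limit point $\mu$ as $N\to\infty$. Every round with positive probability under $\mu$ occurs in $\rho$.

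We say that responder $j$ is *$t$-exposed* if some used call $(s,p)$ with $p\le j$ has level less than $t$ for $j$.

**Lemma 9.** *If $j$ is not $t$-exposed, then $\mathbb E_\mu[X_{j,t}]\le2r\kappa$.*

*Proof.* Let $j$ deviate by always answering $t$. Only used calls occur in the resulting play, so every round that visits $z_j$ has level $\ell\ge t$ for him. Thus $X_{j,t}\le0$ in every round, and (2) gives $\pi_j\le2\bar t\,\vartheta_j$ in every round. The rewards diverge, and an unfinished round contributes only a bounded amount. Hence this play costs him at most $2\bar t$.

By the equilibrium property, $\rho$ also costs him at most $2\bar t$. The reward of a round lies between $\kappa$ and $r+\kappa$, so
$$\limsup_{N\to\infty}\frac1N\sum_{i<N}\big(\pi_j(R_i)-2\bar t\,\vartheta_j(R_i)\big)\le0 .$$
By (2), $\mathbb E_\mu[X_{j,t}]\le2\bar t\kappa\le2r\kappa$. ∎

A responder can afford bad answers in some rounds if he receives cheap calls in others. The next proof finds a call for which this compensation is negligible.

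**Lemma 10.** *If the strategies of all callers have breadth at most $m$, then $\rho$ has a silent round.*

*Proof.* Suppose that every round of $\rho$ contains a call.

*Choosing a call.* List the calls $(s,p)$ as $e_1,\dots,e_D$, by increasing $p$ and, for equal $p$, by decreasing $s$. Let $f_i$ be the probability under $\mu$ that a round contains $e_i$. Since $\sum_if_i=1>\sum_iQ^{i-D-1}$, there is a least index $i$ with $f_i\ge Q^{i-D-1}$. It satisfies
$$\sum_{i'<i}f_{i'}\le\frac{2f_i}Q\qquad\text{and}\qquad\kappa\le\frac{f_i}Q.\tag{4}$$
Write $e_i=(t,p)$. Let $T$ be the $t$-block that starts at $p$, and let $U$ be the set of members of $T$ that are not $t$-exposed. For $j\in U$, let $\varphi_j$ be the probability under $\mu$ that a round contains $e_i$ and that $j$ does not answer $t$.

*A lower bound on $\sum_j\varphi_j$.* We claim that $|T\setminus U|<\varepsilon g_t$. For $t=1$, nobody is exposed. For $t>1$, every $t$-exposed responder lies in the same $(t-1)$-block as $p'$, for some used call $(s,p')$ with $s<t$. There are at most $m(t-1)<r^2$ such calls. So fewer than $r^2g_t/B=\varepsilon g_t$ responders are $t$-exposed, as claimed.

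By Lemma 8(1), in every round of $\rho$ that contains $e_i$, some member of $U$ does not answer $t$. Hence
$$\sum_{j\in U}\varphi_j\ge f_i.\tag{5}$$

*An upper bound on $\varphi_j$.* Fix $j\in U$, and consider a round whose call is $e_{i'}=(s,p')$ with $i'\ge i$.

If $p'>j$, then $X_{j,t}=0$. Otherwise $p\le p'\le j$, so $p'\in T$. In this case $s\le t$. For $p'=p$, this follows from the order of the list. For $p'>p$, it holds because $p'$ does not start a $t$-block, and so does not start any larger block. The level of the call for $j$ is therefore at most $t$, and $X_{j,t}\ge(a-t)^2$, where $a$ is the answer of $j$.

So $X_{j,t}\ge0$ on all rounds with $i'\ge i$, and $X_{j,t}\ge1$ on the rounds counted by $\varphi_j$. On rounds with $i'<i$ we have $X_{j,t}\ge-r^2$. Lemma 9 and (4) now give
$$\varphi_j\le2r\kappa+r^2\sum_{i'<i}f_{i'}\le\frac{4r^2f_i}Q=\frac{f_i}{2n}.$$
Thus $\sum_{j\in U}\varphi_j\le f_i/2$. Since $f_i>0$, this contradicts (5). ∎

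*Proof of Theorem 5.* The game has $r+n=k$ players. If some caller's strategy has breadth greater than $m$, we are done. Otherwise, $\rho$ has a silent round by Lemma 10. By Lemma 8(2), at most $3\varepsilon rn=3n/4$ responders lie outside $H_1\cap\dots\cap H_r$. Each of the remaining responders uses all $r=m+1$ answers at his vertex. ∎

### 4.2 Combining Qualitative and Quantitative Objectives

We prove Theorem 7. The players are a *supervisor* and $d+1$ *workers*, numbered $0,\dots,d$. The workers must eventually behave like a counter, but each is tempted to cheat finitely often. To deter this, the supervisor has to predict all their moves.

**The graph.** Worker $0$ owns $p_1,\dots,p_n$, and worker $i\ge1$ owns $u_i$. The supervisor owns a sink $\bot$ with a self-loop, and the $N=n+2d$ *checkpoints*
$$q_1,\dots,q_n,\quad s_1,\dots,s_d,\quad c_1,\dots,c_d .$$
The initial vertex is $p_1$, and we write $c_0=q_n$.

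The workers' edges are $p_a\to q_b$ for all $a,b$, together with $u_i\to s_i$ ("stop") and $u_i\to c_i$ ("carry"). Each checkpoint has an edge to $\bot$ and one *forward edge*:
$$q_b\to p_{b+1}\ \ (b<n),\qquad c_i\to u_{i+1}\ \ (0\le i<d),\qquad c_d\to p_1,\qquad s_i\to p_1 .$$

**The costs.** The supervisor pays $1$ if the play reaches $\bot$, and $0$ otherwise. Each worker has a *rule*:

- worker $0$ takes edges $p_a\to q_b$ with $a\ne b$ only finitely often;
- the sequence of moves of worker $i\ge1$ is finite or ends in $(s_i^{\,m_i-1}c_i)^\omega$.

Give the checkpoints distinct ranks $\operatorname{rk}(w)\in\{1,\dots,N\}$. The forward edge of $w$ has price $-\operatorname{rk}(w)$, and all other edges have price $0$. A worker pays $+\infty$ if the play violates his rule. Otherwise he pays the discounted price with factor $\lambda=1/(3N)$.

*Proof of Theorem 7.* The rules and the supervisor's cost do not depend on finite prefixes. Adding a prefix changes a discounted price by an affine map with positive slope. So the game is cost-prefix-linear.

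Take $\mathsf{Gain}_i=\mathsf{Cost}_i$ for every player. A worker ensures cost at most $0$ by obeying his rule. Worker $0$ can do so positionally, and worker $i\ge1$ can do so by counting the visits to $u_i$ modulo $m_i$. The coalition against a worker ensures cost $0$ by moving to $\bot$ at every checkpoint. The supervisor has value $1$ at $\bot$ and $0$ elsewhere. Always moving forward is optimal for him, and any positional strategy is optimal for his opponents. This proves the first item.

Now fix a Nash equilibrium with outcome $\rho$, in which the supervisor uses an automaton $(M,x_0,\delta,\nu)$. No player pays more than his value, so $\rho$ avoids $\bot$ and satisfies all the rules.

*The outcome has a long period.* Cut $\rho$ into rounds at the visits of $p_1$. From some point on, every round begins with $p_1q_1\cdots p_nq_n$. By induction on $i$, the vertex $c_i$ is eventually visited exactly once every $m_1\cdots m_i$ rounds. So there are two consecutive visits of $c_d$ with exactly $n\,m_1\cdots m_d$ visits to $\{p_1,\dots,p_n\}$ between them. The suffixes of $\rho$ that follow these visits are pairwise different, because they reach $c_d$ after different numbers of steps.

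*The supervisor's state determines the suffix.* Consider a prefix of $\rho$ that ends in a worker's vertex $v$. Let $x\in M$ be the state reached by reading it, and let $w$ be the next vertex of $\rho$. We claim that
$$w\text{ has the largest rank among the successors }w'\text{ of }v\text{ with }\nu(x,w')\ne\bot.\tag{6}$$
Certainly $\nu(x,w)\ne\bot$. Up to the factor $1-\lambda$, the suffix of $\rho$ from $v$ costs the owner of $v$ at least
$$-\lambda\operatorname{rk}(w)-\frac{N\lambda^2}{1-\lambda}\ \ge\ -\lambda\big(\operatorname{rk}(w)+\tfrac12\big).$$
Suppose that a successor $w'$ of larger rank has $\nu(x,w')\neq\bot$. The worker can move to $w'$ and obey his rule afterwards. No price is positive, so on the same scale he then pays at most $-\lambda\operatorname{rk}(w')\le-\lambda(\operatorname{rk}(w)+1)$. This deviation is profitable, which proves (6).

By (6), the state $x$ and the set of successors of $v$ determine $w$. The outcome then takes the forward edge of $w$ to another worker's vertex, and the state is updated deterministically. By induction, $x$ and the set of successors of $v$ determine the whole suffix of $\rho$ after $v$.

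The vertices $p_1,\dots,p_n$ all have the same successors. The $n\,m_1\cdots m_d$ different suffixes found above therefore come from different states, and $|M|\ge n\,m_1\cdots m_d$. ∎

**Remark 11.** For the classical objectives of Theorem 4, the breadth needed with $k$ players lies between $\Omega(\log k/\log\log k)$ and $k$. We do not close this gap. The proof of Theorem 5 uses both kinds of objective and gives each responder his own reward function. It does not settle whether constant memory suffices when all objectives are mean-payoff, or when all are discounted.

## References

1. M. Alluwaym, J. C. A. Main, and S. Schewe. Simple Nash equilibria for qualitative multiplayer games. arXiv:2607.07151, 2026.
2. E. Boros, V. Gurvich, M. Milanič, V. Oudalov, and J. Vičič. A three-person deterministic graphical game without Nash equilibria. arXiv:1610.07701, 2016.
3. G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1), 1950.
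4. T. Brihaye, J. De Pril, and S. Schewe. Multiplayer cost games with simple Nash equilibria. arXiv:1210.3548, 2012.
5. J. Dohrau, B. Gärtner, M. Kohler, J. Matoušek, and E. Welzl. ARRIVAL: a zero-player graph game in NP ∩ coNP. In *A Journey Through Discrete Mathematics*. Springer, 2017.
6. Y. Feinstein and O. Kupferman. Memory requirements in non-zero-sum games. In *CSL*, volume 363 of *LIPIcs*, article 34, 2026.
7. D. Fudenberg, D. M. Kreps, and E. S. Maskin. Repeated games with long-run and short-run players. *Review of Economic Studies*, 57(4), 1990.
8. A. Gupta, S. Schewe, and D. Wojtczak. Making the best of limited memory in multi-player discounted sum games. arXiv:1410.4154, 2014.
9. V. Gurvich. A stochastic game with complete information and without equilibrium situations in pure stationary strategies. *Russian Mathematical Surveys*, 43(2), 1988.
10. S. Le Roux and A. Pauly. Extending finite memory determinacy to multiplayer games. arXiv:1602.08912, 2016.
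11. J. C. A. Main. Arena-independent memory bounds for Nash equilibria in reachability games. In *STACS*, 2024. Extended version: arXiv:2310.02142.
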